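\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hy}{\mathcal H}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cum}{cum}

\title{\large\bf Independence Beyond the Range in the Gauss Hypergeometric Class:\\ Infinite Divisibility, Maximal Integral Range,\\ and Indicator Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
A Gaussian random field whose covariance vanishes beyond a distance $a$ is $a$-dependent: its restrictions to sets more than $a$ apart are independent. We ask which non-Gaussian fields share this property. For the hypergeometric correlation on its validity boundary, which includes the spherical model in $\R^3$, we prove that every $a$-dependent field is a moving average of a L\'evy basis. This holds in every dimension and for every smoothness, and it requires only second moments. Such a field is infinitely divisible and cannot be bounded.

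Among stationary, mean-square continuous, $a$-dependent fields with a given marginal law of finite positive variance, the supremum of the integral range equals the volume of a ball of diameter $a$ if and only if that law is infinitely divisible. We also treat all continuous isotropic correlations that vanish beyond $a$. A stationary $a$-dependent non-Gaussian field with light tails and such a correlation exists if and only if the correlation has a nested component of shorter range.

Finally, no stationary indicator field on $\R^3$ with a spherical covariance of range $a$ is $R$-dependent with $R<3a/2$. The indicator problem without a dependence assumption is left open.
\end{quotation}

\section{Introduction}\label{sec1}

Compactly supported covariances are used in spatial statistics because they give sparse matrices, and because their range is easy to interpret. For a Gaussian random field (RF), it is the distance beyond which observations are independent. The same models, above all the spherical one, are routinely fitted to indicators, proportions, counts and heavy-tailed variables (Chil\`es and Delfiner, 2012). For such data, positive definiteness does not guarantee that an RF with the fitted covariance exists (Matheron, 1989; Armstrong, 1992). Nor does it guarantee that the range can keep its interpretation.

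This paper starts from the hypergeometric family $\Hy_{\kappa,\mu,a,d}$. Bevilacqua, Caama\~no-Carrillo, Faouzi and Emery (2025) extracted it from the Gauss hypergeometric class of Emery and Alegr\'ia (2022) by maximizing the integral range at fixed support $a$ and smoothness $\kappa$. The family is valid in $\R^d$ exactly for $\mu\ge1$, and the maximum is reached at $\mu=1$. They fit it to both Gaussian and Tukey-$h$ RFs. Their criterion leads to a question about RFs rather than covariances: which RFs carry the largest possible correlation within distance $a$ and are still independent beyond it?

One construction is classical. Smoothing an independently scattered random measure with a kernel supported in a ball of diameter $a$ gives an infinitely divisible RF that is independent beyond $a$ (Rajput and Rosi\'nski, 1989; Opitz, 2017). Our main result is that, for $\mu=1$, there is no other construction. The covariance, together with independence at distances larger than $a$, forces an underlying noise that is independent at all distances. In particular, a stationary RF on $\R^3$ with continuous paths and a spherical covariance, independent beyond its range, is Gaussian. The phenomenon disappears as soon as $\mu>1$.

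We prove three further results. The first identifies the marginal laws for which the largest integral range can be attained or approached. The second goes beyond parametric families. It characterizes the compactly supported isotropic correlations for which stationarity, light tails and independence beyond the range imply Gaussianity. The third excludes stationary two-valued RFs at $\mu=1$ even when independence only sets in at some distance below $3a/2$.

The closest earlier work concerns the compatibility of a covariance with a set of values. Emery (2010) studied the spherical, circular and triangular models for mosaic and indicator RFs. General criteria, in the form of infinite families of inequalities, are given by Galerne and Lachi\`eze-Rey (2015), Emery and Lantu\'ejoul (2026) and Emery et al. (2026). To our knowledge, it is not known whether the spherical model is an indicator covariance in $\R^3$. We answer this only under the stated dependence assumption. For sequences, Gandolfi, Keane and de Valk (1989) studied extremal correlations of two-valued one-dependent processes, and Janson (2015) studied $m$-dependent sequences whose spectral density vanishes at the origin.

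Section~\ref{sec2} fixes notation. Section~\ref{sec3} gives the representation theorem and shows that its hypotheses are sharp. Section~\ref{sec4} treats the integral range, Section~\ref{sec5} general correlations, and Section~\ref{sec6} indicator RFs. The proofs are in the Supplementary Material.

\section{Background: the hypergeometric model and finitely dependent random fields}\label{sec2}

Let $\Phi_d$ be the class of continuous radial correlation functions on $\R^d$, $d\ge1$. We write $B(s,r)$ for a closed ball, $B_r=B(0,r)$, $|\cdot|$ for volume, and $\widehat g(k)=\int g(s)e^{-ik\cdot s}\,ds$. Throughout, $\rho=a/2$. The integral range of a correlation $\phi$ is $\widehat\phi(0)$.

An RF $Z=\{Z(s):s\in\R^d\}$ is \emph{$R$-dependent} if $\{Z(s):s\in S\}$ and $\{Z(s):s\in S'\}$ are independent whenever $\|s-s'\|>R$ for all $s\in S$ and $s'\in S'$. \emph{Stationary} always means strictly stationary. Two objects are needed.

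\begin{enumerate}
\item \textbf{The hypergeometric family.} For $\kappa>-1/2$ and $\mu\ge1$, put $\delta=(d+1)/2+\kappa$. The correlation $\Hy_{\kappa,\mu,a,d}\in\Phi_d$ vanishes beyond $a$, and its Fourier transform is a positive multiple of
\[
{}_1F_2\Big(\delta;\ \delta+\frac\mu2,\ \delta+\frac{\mu+d}2+\kappa;\ -\frac{a^2\|k\|^2}4\Big).
\]
At $\mu=1$ this is a multiple of $\{\|k\|^{-\nu}J_\nu(\rho\|k\|)\}^2$ with $\nu=d/2+\kappa$ (Watson, 1944, \S5.4). Hence
\begin{equation}\label{root}
\Hy_{\kappa,1,a,d}=w*w,\qquad w(s)=c\,(\rho^2-\|s\|^2)^{\kappa}\,\mathbf 1_{\{\|s\|<\rho\}},
\end{equation}
where $c>0$ makes $\|w\|_2=1$. For $\kappa=0$ this is Euclid's hat: the triangular, circular and spherical models in $d=1,2,3$. For $d=3$ and $\kappa=1,2$ it gives the cubic and penta models.

\item \textbf{L\'evy bases.} A \emph{standard L\'evy basis} is an additive family of random variables $\Lambda(A)$, indexed by the bounded Borel sets, with mean zero and variance $|A|$, whose values on disjoint sets are mutually independent. The integral $\int f\,d\Lambda$ is defined for $f\in L^2(\R^d)$ by isometry. Any vector of such integrals is a sum of independent terms with arbitrarily small variances, so it is infinitely divisible. The basis is \emph{homogeneous} if its law is translation invariant. Gaussian white noise and compensated Poisson noise are examples.
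\end{enumerate}

\section{The boundary hypergeometric model and infinite divisibility}\label{sec3}

The following theorem assumes neither strict stationarity nor any moment beyond the second. The dimension of the domain must be the dimension $d$ of the model.

\begin{theorem}\label{T1}
Let $d\ge1$, $\kappa>-1/2$ and $\sigma>0$. Let $Z$ be an RF on $\R^d$ with constant mean $m$ and covariance $\sigma^2\Hy_{\kappa,1,a,d}$. Then $Z$ is $a$-dependent if and only if there is a standard L\'evy basis $\Lambda$, on the same probability space, such that for every $s$
\begin{equation}\label{rep}
Z(s)=m+\sigma\int_{\R^d}w(s-x)\,\Lambda(dx)\quad\text{almost surely}.
\end{equation}
In this case all finite-dimensional laws of $Z$ are infinitely divisible. If $Z$ is also stationary, then $\Lambda$ is homogeneous.
\end{theorem}

Every RF with this covariance has a representation \eqref{rep} with uncorrelated noise. The content of the theorem is that the noise is independent. On the line this is easy, because the noise on a half-line is a linear function of those values of $Z$ whose kernels lie in that half-line. For $d\ge2$ the corresponding statement for half-spaces is false. We show that the noise is a martingale in every direction, and that the missing part of a thin layer of noise is negligible.

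\begin{corollary}\label{C1}
Consider the $a$-dependent RFs on $\R^d$ with constant mean and covariance $\sigma^2\Hy_{\kappa,1,a,d}$, $\sigma>0$.
\begin{enumerate}
\item[\rm(i)] None of them has a bounded marginal law.
\item[\rm(ii)] For $\kappa=0$, the marginal laws of the stationary ones are exactly the infinitely divisible laws with variance $\sigma^2$.
\item[\rm(iii)] For $\kappa=0$, every stationary one with continuous sample paths is Gaussian.
\end{enumerate}
\end{corollary}

Thus, under independence beyond the range, the spherical model in $\R^3$ can describe Poisson, negative binomial or gamma data. It cannot describe indicators, binomial counts, ranks or proportions.

The next theorem shows that neither $\mu=1$ nor the dependence distance $a$ can be relaxed. A Tukey-$h$ RF is $Ge^{hG^2/2}$, where $G$ is a standard Gaussian RF (Xu and Genton, 2017).

\begin{theorem}\label{T2}
Let $d\ge1$.
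\begin{enumerate}
\item[\rm(i)] Let $\kappa>-1/2$ and $\mu>1$. Then $\Hy_{\kappa,\mu,a,d}$ is the correlation of a bounded stationary $a$-dependent RF with continuous paths. For all sufficiently small $h>0$, it is also the correlation of a stationary $a$-dependent Tukey-$h$ RF.
\item[\rm(ii)] Let $\kappa\ge0$ and $R>a$. Then $\Hy_{\kappa,1,a,d}$ is the correlation of a bounded stationary $R$-dependent RF.
\end{enumerate}
\end{theorem}

These statements concern the correlation of the observed RF. Any valid model can still be used for a latent Gaussian RF, as in the application of Bevilacqua et al. (2025).

\section{Maximizing the integral range under a prescribed marginal law}\label{sec4}

A correlation supported in $B_a$ has integral range at most $|B_{a/2}|$ (Siegel, 1935; Gorbachev, 2001). We now maximize over RFs. Let $F$ be a law with finite positive variance. Define $A^\star(F)$ as the supremum of the integral range over all stationary, mean-square continuous, $a$-dependent RFs on $\R^d$ with marginal law $F$. Isotropy is not assumed.

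\begin{theorem}\label{T3}
For every $d\ge1$,
\[
A^\star(F)=|B_{a/2}|\quad\text{if $F$ is infinitely divisible},\qquad
A^\star(F)<|B_{a/2}|\quad\text{otherwise}.
\]
An RF in this class has integral range $|B_{a/2}|$ if and only if it has the form \eqref{rep} with $\kappa=0$.
\end{theorem}

When $F$ is not infinitely divisible, Euclid's hat therefore cannot even be approximated by correlations of RFs in this class.

\section{General compactly supported correlations and nested structures}\label{sec5}

Let $\phi\in\Phi_d$ vanish beyond $a$. We say that $\phi$ has a \emph{shorter component} if $\phi=C_1+C_2$, where $C_1$ and $C_2$ are continuous radial covariances on $\R^d$, $C_1\ne0$, and $C_1$ vanishes beyond some $b<a$. The term $C_2$ may be zero. In geostatistical language, $\phi$ is a nested model with a structure of range less than $a$.

A stationary RF is \emph{light-tailed} if $\E\exp(c|Z(0)|^\alpha)<\infty$ for some $c>0$ and $\alpha>1$. Bounded and sub-Gaussian RFs are light-tailed.

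\begin{theorem}\label{T4}
Let $d\ge1$, and let $\phi\in\Phi_d$ vanish beyond $a$.
\begin{enumerate}
\item[\rm(i)] If $\phi$ has no shorter component, then every stationary, light-tailed, $a$-dependent RF with correlation $\phi$ is Gaussian.
\item[\rm(ii)] If $\phi$ has a shorter component, then there is a stationary $a$-dependent RF with correlation $\phi$ whose marginal law is sub-Gaussian and not Gaussian.
\end{enumerate}
The model $\Hy_{\kappa,\mu,a,d}$ has a shorter component if and only if $\mu>1$.
\end{theorem}

For a bounded stationary RF that is independent beyond its range, a continuous isotropic covariance is thus necessarily nested.

\section{Indicator random fields with spherical covariance}\label{sec6}

By Theorem~\ref{T2}(ii), bounded RFs with a spherical covariance exist once the dependence distance exceeds $a$. Two-valued RFs remain impossible well beyond that point.

\begin{theorem}\label{T5}
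Let $d\ge1$, $\kappa>-1/2$ and $R<3a/2$. No stationary two-valued $R$-dependent RF on $\R^d$ has correlation $\Hy_{\kappa,1,a,d}$. In particular, whatever its volume fraction, no stationary $R$-dependent random set in $\R^3$ has the spherical correlation of range $a$.
\end{theorem}

\section{Concluding Remarks}

The correlations selected by the maximum-integral-range criterion determine much more than second moments. Under independence beyond the range, they determine the RF up to the choice of a L\'evy basis. For non-Gaussian data, the difference between $\mu=1$ and $\mu>1$ is therefore one of existence and not only of fit.

Several questions remain. We do not know whether Theorem~\ref{T5} holds for every finite $R$, or with no dependence assumption in $\R^3$. The gap in Theorem~\ref{T3} comes from compactness and is not explicit. We also do not know whether, in Theorem~\ref{T4}(i), dropping the tail condition always leaves an infinitely divisible RF.

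\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Armstrong, M. (1992). Positive definiteness is not enough. \emph{Math. Geol.} 24, 135--143.

Bevilacqua, M., Caama\~no-Carrillo, C., Faouzi, T. and Emery, X. (2025). Parsimonious compactly supported covariance models in the Gauss hypergeometric class: identifiability, reparameterizations, and asymptotic properties. arXiv:2506.13646.

Chil\`es, J.-P. and Delfiner, P. (2012). \emph{Geostatistics: Modeling Spatial Uncertainty}, 2nd ed. Wiley.

Ehm, W., Gneiting, T. and Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. \emph{Trans. Amer. Math. Soc.} 356, 4655--4685.

Emery, X. (2010). On the existence of mosaic and indicator random fields with spherical, circular, and triangular variograms. \emph{Math. Geosci.} 42, 969--984.

Emery, X. and Alegr\'ia, A. (2022). The Gauss hypergeometric covariance kernel for modeling second-order stationary random fields in Euclidean spaces: its compact support, properties and spectral representation. \emph{Stoch. Environ. Res. Risk Assess.} 36, 2819--2834.

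Emery, X. and Lantu\'ejoul, C. (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.

Emery, X., Lantu\'ejoul, C., Mery, N. and Maleki, M. (2026). Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800.

Galerne, B. and Lachi\`eze-Rey, R. (2015). Random measurable sets and covariogram realizability problems. \emph{Adv. Appl. Probab.} 47, 611--639.

Gandolfi, A., Keane, M. and de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. \emph{Probab. Theory Related Fields} 80, 475--480.

Gorbachev, D. V. (2001). Extremum problem for periodic functions supported in a ball. \emph{Math. Notes} 69, 313--319.

H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

Janson, S. (2015). On degenerate sums of $m$-dependent variables. \emph{J. Appl. Probab.} 52, 1146--1155.

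Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

Malgrange, B. (1956). Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Ann. Inst. Fourier} 6, 271--355.

Mat\'ern, B. (1986). \emph{Spatial Variation}, 2nd ed. Springer.

Matheron, G. (1989). The internal consistency of models in geostatistics. In \emph{Geostatistics} (M. Armstrong, ed.), 21--38. Kluwer.

Opitz, T. (2017). Spatial random field models based on L\'evy indicator convolutions. arXiv:1710.06826.

Rajput, B. S. and Rosi\'nski, J. (1989). Spectral representations of infinitely divisible processes. \emph{Probab. Theory Related Fields} 82, 451--487.

Rudin, W. (1970). An extension theorem for positive-definite functions. \emph{Duke Math. J.} 37, 49--53.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

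Siegel, C. L. (1935). \"Uber Gitterpunkte in konvexen K\"orpern und ein damit zusammenh\"angendes Extremalproblem. \emph{Acta Math.} 65, 307--323.

Stein, E. M. and Weiss, G. (1971). \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press.

Volchkov, V. V. (2003). \emph{Integral Geometry and Convolution Equations}. Kluwer.

Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

Xu, G. and Genton, M. G. (2017). Tukey $g$-and-$h$ random fields. \emph{J. Amer. Statist. Assoc.} 112, 1236--1249.

\endgroup

\clearpage
\centerline{\large\bf Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and classical tools}

Write $t(s)$ for the first coordinate of $s$, $e$ for the first unit vector, and
\[
\Sigma_u=\{s:\ u\le t(s)\le u+a\}.
\]
Put $w_s=w(\cdot-s)$. Since $w$ is even, $\langle g,w_s\rangle=(w*g)(s)$. The space $L^2(A)$ consists of the functions in $L^2(\R^d)$ that vanish outside $A$. ``Type'' means exponential type. We use four classical facts.

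\begin{enumerate}
\item[(F1)] Let $v\in L^1$ be nonzero with compact support, and let $g\in L^2$. Suppose that $v*g$ has compact support and that $\widehat{v*g}/\widehat v$ is entire. Then $g$ has compact support, and
\[
\conv\supp(v*g)=\conv\supp v+\conv\supp g.
\]
Indeed, an entire quotient of functions of finite type has finite type (Malgrange, 1956). One then applies the $L^2$ Paley--Wiener theorem (Stein and Weiss, 1971, Ch.~III, \S4) and the theorem of supports (H\"ormander, 1990, Theorem~4.3.3).

\item[(F2)] If $f$ is even, entire of type at most $b$ and bounded on $\R$, then $f(\|k\|)$ is the Fourier transform of a distribution supported in $B_b$. This follows from the Paley--Wiener--Schwartz theorem.

\item[(F3)] If in addition $f\ge0$ on $\R$, then $f=P^2+Q^2$. Here $P$ is even, $Q$ is odd, and both are real on $\R$ and entire of type at most $b/2$ (Rudin, 1970; Ehm, Gneiting and Richards, 2004).

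\item[(F4)] We have $\widehat w(k)=\Psi(k\cdot k)$ with $\Psi$ entire. The zeros of $\Psi$ are simple and equal $q_j^2$, where $\rho q_1<\rho q_2<\cdots$ are the positive zeros of $J_\nu$ (Watson, 1944, Ch.~XV).
\end{enumerate}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{T1}}

We need two lemmas. The first is a support theorem of a kind familiar for ball means; see Volchkov (2003).

\begin{lemma}\label{L1}
\begin{enumerate}
\item[\rm(a)] For every closed ball $K$, the functions $w_s$ with $\operatorname{dist}(s,K)>\rho$ span a dense subspace of $L^2(K^c)$.
\item[\rm(b)] If $g\in L^2$ and $w*g$ has compact support contained in some $\Sigma_u$, then $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\in L^2$, and suppose that $w*g$ has compact support. The entire function $\widehat{w*g}$ vanishes on each sphere $\|k\|=q_j$, since otherwise $\widehat g=\widehat{w*g}/\widehat w$ would not be locally square integrable. For $d\ge2$, the complex quadric $k\cdot k=q_j^2$ is a connected complexification of that sphere, so $\widehat{w*g}$ vanishes on the quadric too. For $d=1$ the two sets coincide. By (F4) the quotient is entire, and (F1) gives
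\[
\conv\supp(w*g)=B_\rho+\conv\supp g.
\]
For (a), let $g\in L^2(K^c)$ be orthogonal to the stated functions. Then $w*g$ is supported in $K+B_\rho$, so $\supp g\subset K$ and $g=0$. For (b), the same identity shows that $g$ is supported in a hyperplane.
\end{proof}

Write points as $(t,y)\in\R\times\R^{d-1}$. Let $V_u\subset L^2(\{t>u\})$ be the closed span of $\{w_s:t(s)>u+\rho\}$. When $d=1$, functions of $y$ are constants and the frequency $\eta$ below is zero.

\begin{lemma}\label{L2}
Let $\psi\in L^2(\R^{d-1})$ be real, with $\widehat\psi$ supported in $\{\|\eta\|\le L\}$. Then, for all $u\in\R$ and $h>0$,
\[
\operatorname{dist}\big(\mathbf 1_{(u,u+h]}\otimes\psi,\ V_u\big)\le c_L\,h\,\|\psi\|_2,
\qquad c_L^2=2L\,\#\{j:q_j<L\}.
\]
\end{lemma}

\begin{proof}
We may take $u=0$. Let $g\in L^2(\{t>0\})$ be orthogonal to $V_0$. Then $w*g$ vanishes for $|t|>\rho$. Let $g_\eta(t)$ and $w_\eta(t)$ be the Fourier transforms of $g$ and $w$ in $y$. For almost every $\eta$, we have $g_\eta\in L^2(0,\infty)$, the function $w_\eta*g_\eta$ is supported in $[-\rho,\rho]$, and $\|\eta\|\ne q_j$ for all $j$. Fix such an $\eta$. Note that $\conv\supp w_\eta=[-\rho,\rho]$, because $w_\eta(t)>0$ when $|t|$ is slightly less than $\rho$.

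The function
\[
\widehat{g_\eta}(\tau)=\widehat{w_\eta*g_\eta}(\tau)\big/\Psi(\tau^2+\|\eta\|^2)
\]
is meromorphic with at most simple poles. It has no real pole, since it is square integrable. It has no pole in the lower half-plane, since $g_\eta$ is supported in $[0,\infty)$. Its only possible poles are therefore $i\lambda_j$, where
\[
\lambda_j=(\|\eta\|^2-q_j^2)^{1/2},\qquad q_j<\|\eta\|.
\]
Choose constants $b_j$ such that $g^\circ=g_\eta-\sum_jb_je^{-\lambda_jt}\mathbf 1_{\{t>0\}}$ has an entire Fourier transform. As $\widehat{w_\eta}(i\lambda_j)=0$, the function $w_\eta*g^\circ$ is still supported in $[-\rho,\rho]$. By (F1), $g^\circ$ is supported in $\{0\}$, so $g^\circ=0$.

Thus $g_\eta$ lies in the span of the functions $e^{-\lambda_jt}$ in $L^2(0,\infty)$. This span has an orthonormal basis with Laplace transforms
\[
\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{i<j}\frac{z-\lambda_i}{z+\lambda_i},
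\]
and the $j$th basis function equals $\sqrt{2\lambda_j}$ at $t=0$. Left shifts preserve the span and do not increase the norm. Hence, for $\|\eta\|\le L$,
\[
\sup_{t>0}|g_\eta(t)|\le\Big(2\sum_j\lambda_j\Big)^{1/2}\|g_\eta\|_2\le c_L\|g_\eta\|_2 .
\]
Plancherel's theorem and the Cauchy--Schwarz inequality now give
\[
|\langle g,\mathbf 1_{(0,h]}\otimes\psi\rangle|\le c_L\,h\,\|\psi\|_2\|g\|_2 .
\]
Taking the supremum over $g$ of unit norm proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
An RF of the form \eqref{rep} is $a$-dependent, since balls of radius $\rho$ with centers more than $a$ apart are disjoint.

Conversely, let $Z$ be $a$-dependent, with $m=0$ and $\sigma=1$. Since $\widehat w\ne0$ almost everywhere, the $w_s$ span a dense subspace of $L^2(\R^d)$. By \eqref{root}, the rule $W(w_s)=Z(s)$ extends to a linear isometry $W$ from $L^2(\R^d)$ into the centered square-integrable random variables. Let $\F(A)$ be the completed $\sigma$-field generated by $W(L^2(A))$, and put $\F_u=\F(\{t<u\})$.

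\emph{Step 1: $W(V_u)$ is independent of $\F_u$.}
Let $K$ be a closed ball containing $B(s_1,\rho),\dots,B(s_n,\rho)$. If $\operatorname{dist}(s,K)>\rho$, then $\|s-s_i\|>a$ for all $i$. By Lemma~\ref{L1}(a),
\begin{equation}\label{ext}
(Z(s_1),\dots,Z(s_n))\ \text{ is independent of }\ \F(K^c).
\end{equation}
If $t(s_i)>u+\rho$ for all $i$, we can choose $K\subset\{t>u\}$, and then $\F_u\subset\F(K^c)$. Independence passes to $L^2$ limits.

\emph{Step 2: $\E[W(f)\mid\F_u]=0$ for $f\in L^2(\{t>u\})$.}
Let $K_n=B((u-n)e,n)$. If $\operatorname{dist}(s,K_n)>\rho$, then \eqref{ext} with $K=B(s,\rho)$ shows that $Z(s)$ is independent of $\F(K_n)$. In particular, $\E[Z(s)\mid\F(K_n)]=0$. Since $f\in L^2(K_n^c)$, Lemma~\ref{L1}(a) gives $\E[W(f)\mid\F(K_n)]=0$. The $\sigma$-fields $\F(K_n)$ increase and generate $\F_u$, which proves the claim.

\emph{Step 3: $\F(\{t>u\})$ is independent of $\F_u$.}
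We use a Lindeberg-type replacement, as in proofs of L\'evy's characterization of Brownian motion. Let $f$ be a finite sum of functions $\mathbf 1_I\otimes\psi$, where the $I\subset(u,\infty)$ are bounded intervals and the $\psi$ are as in Lemma~\ref{L2}. Such $f$ are dense in $L^2(\{t>u\})$. Below, $c$ denotes constants that depend only on $f$.

Take a partition $u=u_0<\dots<u_n$ that contains all endpoints of these intervals and ends at the largest one. Let its steps be $h_j\le h\le1$. Put $f_j=f\mathbf 1_{\{u_{j-1}<t\le u_j\}}$ and write
\[
W(f_j)=A_j+D_j,
\]
where $A_j$ is the image under $W$ of the projection of $f_j$ on $V_{u_{j-1}}$. By Step~1, $A_j$ is independent of $\F_{u_{j-1}}$. Together with Step~2, this gives $\E[D_j\mid\F_{u_{j-1}}]=0$. Moreover, $\|A_j\|_2\le ch_j^{1/2}$, and $\|D_j\|_2\le ch_j$ by Lemma~\ref{L2}. Now
\[
e^{i(A_j+D_j)}-e^{iA_j}-iD_j=(e^{iA_j}-1)(e^{iD_j}-1)+(e^{iD_j}-1-iD_j).
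\]
Hence, for every $\F_{u_{j-1}}$-measurable $\xi$ with $|\xi|\le1$,
\[
\big|\E[\xi e^{iW(f_j)}]-\E\xi\;\E e^{iA_j}\big|
\le\|A_j\|_2\|D_j\|_2+\tfrac12\|D_j\|_2^2\le ch_j^{3/2}.
\]
The variables $W(f_1),\dots,W(f_{j-1})$ are $\F_{u_{j-1}}$-measurable. Applying the last bound for $j=n,\dots,1$ yields, for $\F_u$-measurable $\xi$ with $|\xi|\le1$,
\[
\Big|\E[\xi e^{iW(f)}]-\E\xi\prod_{j=1}^n\E e^{iA_j}\Big|\le c\sqrt h .
\]
Compare with the case $\xi=1$ and let $h\to0$. This gives $\E[\xi e^{iW(f)}]=\E\xi\,\E e^{iW(f)}$. By density the identity holds on the linear space $L^2(\{t>u\})$, which proves the claim.

\emph{Step 4: conclusion.}
The hypotheses are invariant under rotations, so Step~3 holds for every hyperplane. Repeated splitting along coordinate hyperplanes shows that the $\sigma$-fields of distinct cubes of a grid are mutually independent. Finitely many disjoint bounded Borel sets can be approximated in measure by disjoint unions of cubes of a fine grid. Therefore $\Lambda(A)=W(\mathbf 1_A)$ is a standard L\'evy basis and $W(f)=\int f\,d\Lambda$. This is \eqref{rep}, and infinite divisibility follows as in Section~\ref{sec2}.

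If $Z$ is stationary, the law of $W(f)$ is unchanged by translating $f$. This holds first on the span of the $w_s$, and then on $L^2(\R^d)$ by density. So $\Lambda$ is homogeneous.
\end{proof}

\subsection{Proof of Corollary~\ref{C1}}

\begin{proof}
A nondegenerate infinitely divisible law has unbounded support (Sato, 1999, \S24). This gives (i).

For $\kappa=0$, \eqref{rep} reads $Z(s)=m+\sigma|B_\rho|^{-1/2}\Lambda(B(s,\rho))$. Every centered infinitely divisible law with variance $|B_\rho|$ is the law of $\Lambda(B_\rho)$ for some homogeneous standard basis. This gives (ii).

For (iii), suppose that the L\'evy measure of $\Lambda$ charges $\{|x|>\varepsilon\}$ for some $\varepsilon>0$. Then $Z$ has the law of a sum $Z'+Z''$ of independent RFs, where $Z''(s)$ is the sum of the Poisson atoms of size larger than $\varepsilon$ in $B(s,\rho)$. Consider the event that $Z''$ is uniformly continuous on $\{re:r\in\mathbb Q\cap[0,1]\}$. Since $Z'+Z''$ has this property almost surely, the event coincides almost surely with the same event for $Z'$. By independence its probability is $0$ or $1$.

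However, the event occurs when no atom lies within distance $\rho$ of the segment. It fails when exactly one atom does and the sphere of radius $\rho$ around it crosses the segment. Both cases have positive probability. So the L\'evy measure is zero and $Z$ is Gaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

The next lemma uses the hard-core process of Mat\'ern (1986). Put $\check g(s)=g(-s)$.

\begin{lemma}\label{L3}
Let $g$ be real, bounded and supported in $B_{b/2}$, and let $R>b$. There is a bounded, centered, stationary, $R$-dependent RF with covariance $g*\check g$.
\end{lemma}

\begin{proof}
Take $0<h<(R-b)/2$. Attach independent symmetric signs $\epsilon_x$ to the points of a unit Poisson process. Keep the points that have no other point within distance $h$, and let $\lambda>0$ be their intensity. Define $Y(s)=\lambda^{-1/2}\sum_x\epsilon_xg(s-x)$, the sum being over the retained points. These points are $h$-separated, so $Y$ is bounded. The signs remove all cross terms, so the covariance is $g*\check g$. Finally, $Y(s)$ depends only on the marked Poisson process in $B(s,b/2+h)$.
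\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Part (ii) is Lemma~\ref{L3} with $g=w$.

For (i), let $\phi=\Hy_{\kappa,\mu,a,d}$ with $\mu>1$. We use two results of Bevilacqua et al. (2025). By their Theorem~6, $\phi$ is a mixture of the $\Hy_{\kappa,1,b,d}$ with a continuous law for $b$. Hence $\widehat\phi>0$ everywhere. By Lemma~1 of their supplement,
\[
\widehat\phi(k)=c\|k\|^{-2\delta}\{1+O(\|k\|^{-2})+O(\|k\|^{1-\mu})\},\qquad c>0 .
\]
So $\widehat\phi(k)\asymp(1+\|k\|)^{-2\delta}$ with $2\delta>d$. It follows that $\widehat{\phi^2}\le K\widehat\phi$ for some $K\ge1$. By induction, $0\le\widehat{\phi^n}\le K^{n-1}\widehat\phi$.

If a standard Gaussian RF $G$ has correlation $r$, then $\sin(hG)$ and $Ge^{hG^2/2}$ have correlation $\gamma_h(r)$, where respectively
\[
\gamma_h(r)=\frac{\sinh(h^2r)}{\sinh(h^2)},\qquad
\gamma_h(r)=\frac{(1-2h)^{3/2}\,r}{\{(1-h)^2-h^2r^2\}^{3/2}} .
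\]
In both cases $\gamma_h$ fixes $0$ and $1$, and it tends to the identity uniformly on compact subsets of $\mathbb C$ as $h\to0$. For small $h$ it therefore has an inverse $\sum_{n\ge1}b_nz^n$ on $|z|\le2K$. This inverse has real coefficients, fixes $1$, and tends to $z$ uniformly. Cauchy's estimates give $b_1>\sum_{n\ge2}|b_n|K^{n-1}$ for small $h$.

Then $r=\sum_nb_n\phi^n$ vanishes beyond $a$, satisfies $r(0)=1$, and has $0\le\widehat r\le2b_1\widehat\phi$. The Gaussian RF $G$ with correlation $r$ is $a$-dependent. It has continuous paths, because $\widehat r$ has a finite moment of positive order. The corresponding transform of $G$ has correlation $\gamma_h(r)=\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

We need Siegel's inequality together with its equality case, without isotropy.

\begin{lemma}\label{L4}
Let $f\ge0$ be the Fourier transform of a bounded function supported in $B_a$, and suppose that $\int f\le(2\pi)^d$. Then $f(0)\le|B_\rho|$, with equality only if $f=\widehat{\Hy}_{0,1,a,d}$.
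\end{lemma}

\begin{proof}
Let $w$ be as in \eqref{root} with $\kappa=0$. By (F3), the rotational average of $f$ is $P^2+Q^2$, evaluated at $\|k\|$. By (F2), $P(\|k\|)=\widehat g(k)$ for some $g\in L^2(B_\rho)$ with $\|g\|_2\le1$. Thus $f(0)=(\int g)^2\le|B_\rho|$. Equality forces $g=\pm w$ and $Q=0$.

In that case $f$ vanishes on every sphere $\|k\|=q_j$. For a unit vector $\omega$, the nonnegative function $\tau\mapsto f(\tau\omega)$ then has zeros of order at least two at $\pm q_j$. So $p_\omega(\tau)=f(\tau\omega)/\Psi(\tau^2)^2$ is entire.

We have $|f(\tau\omega)|\le ce^{a|\operatorname{Im}\tau|}$. On large circles passing midway between consecutive zeros, Bessel asymptotics give $|\Psi(\tau^2)|^2\ge c'|\tau|^{-d-1}e^{a|\operatorname{Im}\tau|}$. Hence $p_\omega$ is a polynomial. For almost every $\omega$,
\[
\int_0^\infty p_\omega(\tau)\Psi(\tau^2)^2\tau^{d-1}\,d\tau<\infty .
\]
Here $\Psi(\tau^2)^2\tau^{d-1}=c\tau^{-2}\{\cos^2(\rho\tau-(d+1)\pi/4)+o(1)\}$, so $p_\omega$ is constant. As $p_\omega(0)=1$, we obtain $f=\widehat w^{\,2}$.
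\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Lemma~\ref{L4} gives $A^\star(F)\le|B_\rho|$. Together with Theorem~\ref{T1}, it also gives the description of the RFs that attain the bound. By Corollary~\ref{C1}(ii), the bound is attained when $F$ is infinitely divisible.

Now suppose that $A^\star(F)=|B_\rho|$. Take RFs $Z_n$ in the class whose correlations satisfy $\widehat\phi_n(0)\to|B_\rho|$. Along a subsequence, $\phi_n$ converges weak-$*$ in $L^\infty(B_a)$, so $\widehat\phi_n$ converges pointwise to some $f\ge0$. By Fatou's lemma and Lemma~\ref{L4}, $f=\widehat{\Hy}_{0,1,a,d}$. Scheff\'e's lemma then shows that $\phi_n\to\Hy_{0,1,a,d}$ uniformly.

All marginal laws equal $F$. So a further subsequence of $\{Z_n(s):s\in\mathbb Q^d\}$ converges in law, and the products $Z_n(s)Z_n(s')$ are uniformly integrable. The limit has marginal law $F$ and correlation $\Hy_{0,1,a,d}$, and it is $a$-dependent. It extends to $\R^d$ by mean-square continuity, with the same properties. By Theorem~\ref{T1}, $F$ is infinitely divisible.
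\end{proof}

\subsection{Proof of Theorem~\ref{T4}}

For part (i), assume that $\phi$ has no shorter component. Let $Z$ be stationary, light-tailed, $a$-dependent and standardized, with correlation $\phi$. A \emph{local variable} is a continuous, possibly complex, function of finitely many values of $Z$ that has moments of all orders.

\begin{lemma}\label{L5}
Let $J$ be a nonempty open interval. Suppose that $G(s_1,\dots,s_n)$, as a function of any one argument $s_i$, has the form $\E[Z(s_i)\xi]$ with $\xi$ local. Suppose also that, for every $u\in J$, $G$ vanishes when all its arguments lie outside $\Sigma_u$. Then $G\equiv0$.
\end{lemma}

\begin{proof}
Let $\xi$ be local and let $g(s)=\E[Z(s)\xi]$. This function is continuous, and it has compact support by $a$-dependence. We first show that, if $g\ne0$, its support has width at least $a$ in the direction $e$. We may take $\xi$ real and centered.

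The translates of $\xi$ and the RF $Z$ form a bivariate stationary RF whose covariance matrix is continuous and compactly supported. The Fourier transform of this matrix is bounded and positive semidefinite. Hence $|\widehat g|^2\le c\,\widehat\phi$ for some $c>0$.

Suppose that the width is less than $a$. The same is then true in nearby directions. Since $\widehat g$ is analytic, we can choose such a direction $\omega$ for which
\[
f(\tau)=\widehat g(\tau\omega)\,\widehat g(-\tau\omega)/c
\]
is not identically zero. This function is even and of type less than $a$. Since $\widehat\phi$ is radial, $0\le f(\|k\|)\le\widehat\phi(k)$ for all $k$. By (F2), $\phi$ has a shorter component, a contradiction.

Now suppose that $G(s_1,\dots,s_n)\ne0$. By what we have just shown, the support of $G(\cdot,s_2,\dots,s_n)$ is contained in $\Sigma_u$ for at most one $u$. So there are a point $s_1'$ and a nonempty open interval $J_1\subset J$ such that $G(s_1',s_2,\dots,s_n)\ne0$ and $s_1'\notin\Sigma_u$ for all $u\in J_1$. Repeat this for $s_2,\dots,s_n$, shrinking the interval each time. The resulting point contradicts the hypothesis.
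\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
(i) As in the classical proof of Cram\'er's theorem, we show that moment generating functions have no zeros. For a finite complex linear combination $U$ of values of $Z$, put $M(U)=\E e^U$. This is entire in the coefficients. Call $U$ \emph{left of $\Sigma_u$} if all its sites have $t<u$, and \emph{right of $\Sigma_u$} if they all have $t>u+a$.

\emph{Step 1: a factorization.}
Let $t(x')-t(x)>a$, and consider the joint cumulant
\[
G(s_1,\dots,s_n)=\cum\big(Z(x),Z(x'),Z(s_1),\dots,Z(s_n)\big).
\]
In each $s_i$ it has the form required in Lemma~\ref{L5}, with $\xi$ a polynomial in the other values. Let $u\in(t(x),t(x')-a)$. If no $s_i$ lies in $\Sigma_u$, the variables split into two nonempty independent groups, so $G=0$. By Lemma~\ref{L5}, $G\equiv0$. The case $n=0$ is immediate.

Let $U_-$ be left of $\Sigma_u$, let $U_+$ be right of $\Sigma_u$, and let $U$ be arbitrary. The Taylor series of $\log M(U+U_-+U_+)$ at the origin then has no term involving both $U_-$ and $U_+$. By analytic continuation,
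\begin{equation}\label{fac}
M(U+U_-+U_+)\,M(U)=M(U+U_-)\,M(U+U_+).
\end{equation}

\emph{Step 2: a dichotomy.}
Let $Y$ be a real linear combination, and suppose that $M(z_0Y)=0$ for some $z_0\in\mathbb C$. Let $\Delta$ be a closed disc centered at $z_0$ that contains no other zero of $M(zY)$. Let $Y'$ be $Y$ with all sites translated by $\varepsilon e$, and put $Y_\theta=Y+\theta(Y'-Y)$.

By mean-square continuity and the exponential moments, $M(zY_\theta)\to M(zY)$ as $\varepsilon\to0$, uniformly for $z\in\Delta$ and complex $|\theta|\le2$. Fix $\varepsilon>0$ such that $M(zY_\theta)\ne0$ for $z\in\partial\Delta$ and $|\theta|\le2$. By stationarity, $M(zY_1)=M(zY)$. Consider two properties.
\begin{enumerate}
\item[$\mathrm A(u)$:] $z\mapsto M(zY+U_-)/M(zY)$ has no pole at $z_0$, for every $U_-$ left of $\Sigma_u$.
\item[$\mathrm B(u)$:] $M(z_0Y+U_+)=0$ for every $U_+$ right of $\Sigma_u$.
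\end{enumerate}
We claim that $\mathrm A(u)$ holds whenever $\mathrm B(u-\varepsilon)$ fails. In that case, by stationarity, some $U_+$ right of $\Sigma_u$ has $M(z_0Y_1+U_+)\ne0$. For any $U_-$ left of $\Sigma_u$, \eqref{fac} gives
\[
N(z,\theta):=\frac{M(zY_\theta+U_-)}{M(zY_\theta)}=\frac{M(zY_\theta+U_-+U_+)}{M(zY_\theta+U_+)} .
\]
The second denominator is nonzero at $(z_0,1)$, and the first is nonzero on the rest of $\Delta\times\{1\}$. So $N$ is holomorphic in a neighborhood of $\Delta\times\{1\}$. For $\theta$ near $1$ it follows that
\[
\oint_{\partial\Delta}z^jN(z,\theta)\,dz=0,\qquad j=0,1,2,\dots
\]
These integrals are holomorphic in $|\theta|<2$, so they also vanish at $\theta=0$. Hence $N(\cdot,0)$ has no pole at $z_0$, which is $\mathrm A(u)$.

\emph{Step 3: there are no zeros.}
By $a$-dependence, $\mathrm A(u)$ holds for very negative $u$. It fails for large $u$, where we may take $U_-=-z_0Y$. It becomes more restrictive as $u$ grows. So there is a finite $u^*$ such that it holds for $u<u^*$ and fails for $u>u^*$. By Step~2, $\mathrm B(u)$ holds for all $u>u^*-\varepsilon$.

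For $u\in J=(u^*-\varepsilon,u^*)$ both properties hold. Dividing \eqref{fac} by $M(U)$ with $U=zY$ and letting $z\to z_0$, we get $M(z_0Y+U_-+U_+)=0$. Differentiating in the coefficients of $U_-$ and $U_+$ gives
\[
\E\big[e^{z_0Y}Z(s_1)\cdots Z(s_n)\big]=0
\]
whenever no $s_i$ lies in $\Sigma_u$. By Lemma~\ref{L5} this holds for all $s_1,\dots,s_n$. All derivatives of $M(zY)$ then vanish at $z_0$, which contradicts $M(0)=1$.

So $M(zY)$ has no zeros. It has finite order because $Z$ is light-tailed. By Hadamard's theorem it is the exponential of a polynomial, and by Marcinkiewicz's theorem the degree is at most two (Lukacs, 1970). Thus every $Y$ is normal, and $Z$ is Gaussian.

\medskip
(ii) Let $C_1$ be a shorter component, supported in $B_b$ with $b<a$. By (F3), $\widehat C_1(k)=P(\|k\|)^2+Q(\|k\|)^2$. Define $g$ by
\[
\widehat g(k)=P(\|k\|)\quad\text{if }P\ne0,\qquad
\widehat g(k)=i\,(k\cdot e)\,Q(\|k\|)/\|k\|\quad\text{otherwise}.
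\]
By (F2), $g$ is a nonzero real function in $L^2(B_{b/2})$, and $|\widehat g|^2\le\widehat\phi$. Replace $g$ by its convolution with a smooth probability density of small support. The inequality persists, and $g$ is now bounded and supported in $B_{b'/2}$ for some $b'<a$.

Lemma~\ref{L3} gives a bounded stationary $a$-dependent RF with covariance $g*\check g$. Add an independent Gaussian RF with covariance $\phi-g*\check g$, which is positive semidefinite and vanishes beyond $a$. The sum is stationary, $a$-dependent and sub-Gaussian, with correlation $\phi$. Its marginal law is not Gaussian, by Cram\'er's decomposition theorem.

\medskip
It remains to prove the last assertion. For $\mu>1$, Theorem~\ref{T2}(i) and part (i) show that $\Hy_{\kappa,\mu,a,d}$ has a shorter component. Suppose that $\Hy_{\kappa,1,a,d}$ had one. The function $g$ above satisfies $|\widehat g|\le|\widehat w|$ before smoothing, so $\widehat g/\widehat w\in L^2$ after smoothing. Then $g\in w*L^2$ is nonzero and supported in $B_{b'/2}$. This contradicts Lemma~\ref{L1}(b).
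\end{proof}

\subsection{Proof of Theorem~\ref{T5}}

\begin{proof}
Suppose that such an RF $Z$ exists. We may assume that $R\ge a$ and that $Z$ is standardized. Since $Z$ takes two values, $Z^2=\beta Z+1$ for a constant $\beta$.

The isometry $W$ in the proof of Theorem~\ref{T1} uses only the covariance. For any function $\xi$ of finitely many values of $Z$, the map $s\mapsto\E[Z(s)\xi]$ therefore belongs to $w*L^2$. It has compact support by $R$-dependence. By Lemma~\ref{L1}(b),
\begin{equation}\label{slab}
\text{if $s\mapsto\E[Z(s)\xi]$ vanishes outside some $\Sigma_u$, it vanishes everywhere.}
\end{equation}

Let $r$ be the supremum of $t(s)$ over all $s$ such that $\E[Z(s)\xi]\ne0$ for some $\xi$ depending on finitely many sites in $\{t\le0\}$. Then $r\le R$. Also $r\ge a$, because the correlation is positive at distances below $a$.

Choose $\varepsilon>0$ with $2R+2\varepsilon<3a$. Choose such a $\xi$, centered, and a point $x_0$ with $t(x_0)>r-\varepsilon$ and $\E[Z(x_0)\xi]\ne0$. Put
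\[
x_1=x_0+(a-\varepsilon)e,\qquad u=t(x_1)-r .
\]
Then
\[
u>a-2\varepsilon>R-a\ge0,\qquad t(x_1)\ge u+a>R .
\]In particular, $\xi$ and $Z(x_1)$ are independent. Define
\[
G_1(s)=\cum\big(\xi,Z(s),Z(x_1)\big),\qquad
G_2(s,s')=\cum\big(\xi,Z(s),Z(s'),Z(x_1)\big).
\]
Each cumulant is the expectation of any one of its $Z$-arguments times a polynomial in the other arguments. So \eqref{slab} applies in each variable. Both cumulants vanish in the following two cases.
\begin{enumerate}
\item[(1)] All free arguments have $t>R$. Then $\xi$ is independent of the other variables.
\item[(2)] All free arguments have $t<u$. Then $t(x_1)$ exceeds the first coordinate of every other site by more than $r$. The claim follows from the definition of $r$ and stationarity.
\end{enumerate}
Thus $G_1$ vanishes outside $\Sigma_{R-a}$, and $G_1\equiv0$ by \eqref{slab}.

Suppose that $G_2\not\equiv0$. Applying \eqref{slab} to one variable and then to the other, we find $s,s'\notin\Sigma_{R-a}$ with $G_2(s,s')\ne0$. By (1) and symmetry, we may assume that $t(s)<R-a$. By (2), $G_2(s,\cdot)$ vanishes on $\{t<u\}$. By \eqref{slab}, it is then nonzero at some $s''$ with $t(s'')>u+a$.

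The sites of $(\xi,Z(s))$ lie in $\{t\le R-a\}$, and those of $(Z(s''),Z(x_1))$ lie in $\{t\ge u+a\}$. The distance between these half-spaces is
\[
u+2a-R>3a-2\varepsilon-R>R .
\]
The two pairs are therefore independent, so $G_2(s,s'')=0$, a contradiction. Hence $G_2\equiv0$.

On the other hand, $Z^2=\beta Z+1$ and $\E[\xi Z(x_1)]=0$ give
\[
G_2(x_0,x_0)=\beta\,G_1(x_0)-2\,\E[\xi Z(x_0)]\;\Hy_{\kappa,1,a,d}(a-\varepsilon).
\]
The first term is zero and the second is not. This contradiction proves the theorem.
\end{proof}

\end{document}
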